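# Complexity of Nash equilibrium for distributionally robust chance-constrained games: a second eigenvalue dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $n$-player games whose payoffs are the sum of deterministic pairwise zero-sum transfers and a random shock. The shock depends only on the types of the chosen actions. Its mean and its positive definite covariance matrix are known, and each player uses a worst-case chance-constraint. The types, moments and confidence levels form a fixed *core*, while the number of actions and the transfers are arbitrary. We attach one number to the core: the minimum, over all strategy profiles, of the second smallest eigenvalue of its symmetrized Jacobian. If this number is positive, an $\varepsilon$-Nash equilibrium can be computed in time polynomial in the size of the game and $\log(1/\varepsilon)$. If it is negative, the problem is PPAD-complete for $\varepsilon$ given in binary. It vanishes only on a null set of cores. We also treat two-player zero-sum games with uncorrelated entries whose variances are read from a fixed positive table. At equal confidence levels, they are solvable in polynomial time if every cross-ratio of the table is below 9, and PPAD-complete if one exceeds 9.

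**Keywords** Distributionally robust chance-constrained games · Nash equilibrium · Variational inequalities · Topological degree · PPAD

## 1 Introduction

The existence theorems of von Neumann [22] and Nash [21] differ sharply in their computational content. A zero-sum matrix game is solved by linear programming, and so is a network of such games [5]. Finding an equilibrium of a general bimatrix game is PPAD-complete [8].

Games with random payoffs and chance-constraints were first studied in the zero-sum case [4, 6]. Singh, Jouini and Lisser [24] allowed $n$ players and partially known distributions, and proved that a mixed equilibrium exists. They later identified the equilibria with the global maxima of a mathematical program [25]. Neither result gives an efficient algorithm. Even when the realized payoffs sum to zero, the chance-constrained payoffs do not, because every player subtracts a risk premium. This raises the question of which uncertainty a zero-sum game can absorb and still be solved efficiently.

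Several partial answers are known. If the symmetrized Jacobian of Rosen [23] is positive semidefinite, the game is monotone and the ellipsoid method applies [17]. Adsul et al. [1] solve bimatrix games whose payoff sum has rank one, by bisection on one fixed linear functional; see [12] for polyhedral strategy sets. Mehta [19] proved PPAD-hardness at rank three, and rank two is also hard by a result of Chen et al. quoted in [2, Section 6.2]. McMahan et al. [18] showed that robust zero-sum games are PPAD-hard in general, and tractable when the risk premium is a sum of one term for each player. Gangwani and Sinha [11] proved PPAD-completeness for several coherent risk measures. These last two hardness results come from embedding arbitrary finite games, so they do not classify a given uncertainty set.

In this paper we give such a classification for moment uncertainty on a fixed number of action types. Rosen's condition concerns the smallest eigenvalue of the symmetrized Jacobian. We show that the complexity is decided by the second smallest.

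- If it is positive everywhere, an $\varepsilon$-equilibrium is found in polynomial time with $O(\log^2(1/\varepsilon))$ convex quadratic programs (Theorem 1). The direction in which monotonicity fails may turn from point to point, and no global parameter for bisection is needed.
- If it is negative somewhere, the problem is PPAD-complete for $\varepsilon$ given in binary (Theorem 2).

These cases cover almost all means, covariance matrices and confidence levels, for any fixed number of players (Proposition 1). For two-player zero-sum games with uncorrelated entries and a fixed table of variances, we compute the boundary explicitly (Theorem 3). The critical case and the polytopic uncertainty sets of [24] are not treated.

Our algorithm combines Minty's parametrization [20] with bisection by topological degree [15, 7]. In the black-box model such bisection needs a power of $1/\varepsilon$ evaluations, already in dimension two [7]. The new point is to cut only along walls that meet the set of approximate solutions in essentially one point. The estimate behind this resembles the cone conditions used for differential equations [26]. The hardness proof uses Mehta's two-dimensional fixed point problem and her evaluation of circuits by linear programs [19].

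Section 2 describes the games. Section 3 proves the three theorems, and Section 4 concludes.

## 2 The model

Let $I=\{1,\dots,n\}$, $n\ge2$, be the set of players. Player $i$ has a finite set $K_i$ of at least two *types*, and $K=\prod_iK_i$. He receives a random shock $\xi_i\in\mathbb R^K$ and has a confidence level $\alpha_i\in(0,1)$. The law of $\xi_i$ lies in the set $\mathcal D_i$ of laws with mean $\mu_i$ and covariance matrix $\Sigma_i\succ0$. Nothing changes if $\Sigma_i$ is only an upper bound on the covariance matrix. We call $(K_i,\mu_i,\Sigma_i,\alpha_i)_{i\in I}$ the *core*. It need not be zero-sum.

A *game over the core* consists of finite action sets $A_i$, maps $\pi_i:A_i\to K_i$, and rational matrices $B_{ij}=-B_{ji}^T$ of transfers from $i$ to $j$. At an action profile $a$, player $i$ receives
$$r_i(a)=\xi_i(\pi_1(a_1),\dots,\pi_n(a_n))-\sum_{j\ne i}B_{ij}(a_i,a_j).$$
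Let $r_i(\tau)$ be the multilinear extension to mixed profiles $\tau$. Following [24], the payoff of player $i$ is
$$u_i(\tau)=\sup\Big\{v \;\Big|\; \inf_{P\in\mathcal D_i}P(r_i(\tau)\ge v)\ge\alpha_i\Big\}.$$

Let $Z$ be the product of the probability simplices over the sets $K_i$, and let $E\tau\in Z$ be the profile of type distributions induced by $\tau$. Put $\eta^z=z_1\otimes\dots\otimes z_n$ and $\kappa_i=\sqrt{\alpha_i/(1-\alpha_i)}$, and write $|\cdot|$ for the Euclidean norm. By [9] and [24, (6) and (17)],
$$-u_i(\tau)=\sum_{j\ne i}\tau_i^TB_{ij}\tau_j+h_i(E\tau),\qquad h_i(z)=-\mu_i^T\eta^z+\kappa_i|\Sigma_i^{1/2}\eta^z|. \tag{1}$$
We call $-u_i$ the cost of player $i$. Each $h_i$ is smooth near $Z$ and convex in $z_i$.

**Definition 1 ($\varepsilon$-Nash equilibrium)** A profile is an $\varepsilon$-Nash equilibrium, or $\varepsilon$-equilibrium, if no player can lower his cost by more than $\varepsilon$ through a unilateral deviation.

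For a fixed core with rational data, the *equilibrium problem* asks for an $\varepsilon$-equilibrium of a given game over the core. The rational number $\varepsilon\in(0,1/2)$ is written in binary.

Let $F(z)=(\nabla_{z_i}h_i(z))_{i\in I}$. Let $T=\prod_iT_i$, where $T_i\subset\mathbb R^{K_i}$ consists of the vectors whose coordinates sum to zero.

**Definition 2 (Second eigenvalue)** Let $S(z)$ be the restriction to $T$ of the symmetric form $\frac12(DF(z)+DF(z)^T)$. Let $\lambda_2(z)$ be its second smallest eigenvalue, counted with multiplicity. The second eigenvalue of the core is
$$\lambda^*=\min_{z\in Z}\lambda_2(z).$$

## 3 Complexity of Nash equilibrium

We treat the two signs of $\lambda^*$ in turn, and then apply the same arguments to uncorrelated payoffs.

### 3.1 Cores with positive second eigenvalue

The first lemma finds an approximate zero of a map whose approximate zeros are locally determined by one coordinate. In this lemma $\|\cdot\|$ is the maximum norm.

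**Lemma 1** *Fix $d$, and let $C\ge1$ be an integer. Let $\Phi:\mathbb R^d\to\mathbb R^d$ be $C$-Lipschitz and computable to any precision in polynomial time, with $\|\Phi(u)-u\|\le C$ for all $u$. Suppose that for each rational $u_0$ one can compute in polynomial time a rational $v$ with $\|v\|_1\le1$ such that*
$$\|u-u'\|\le C\big(|v^T(u-u')|+\|\Phi(u)\|+\|\Phi(u')\|\big) \tag{2}$$
*whenever $u,u'$ are within $1/C$ of $u_0$. Then a point with $\|\Phi(u)\|\le\varepsilon$ can be found in time polynomial in the input size, $C$ and $\log(1/\varepsilon)$. For fixed $C$, this takes $O(\log^2(1/\varepsilon))$ evaluations of $\Phi$.*

*Proof* **Scanning.** Call a polytope $W\subset[-2C,2C]^d$ *thin* if
$$\|u-u'\|\le2C(\|\Phi(u)\|+\|\Phi(u')\|+\varepsilon)\qquad\text{for all }u,u'\in W.$$
To scan $W$, subdivide $[-2C,2C]^d$ dyadically and discard the cubes that miss $W$. In a remaining cube $Q$ of side $h$, choose $q\in Q\cap W$ and compute $\tilde\Phi(q)$ within $\varepsilon/16$ of $\Phi(q)$. Apply the first of these rules that fits:

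1. If $\|\tilde\Phi(q)\|\le\varepsilon/2$, stop the whole algorithm and return $q$.
2. If $\|\tilde\Phi(q)\|>8Ch$, keep $q$ as a sample and do not split $Q$.
3. Split $Q$.

A split cube has $\varepsilon<16Ch$ and $\|\Phi(q)\|\le9Ch$. By thinness, the points chosen in the split cubes of side $h$ are within $68C^2h$ of each other. Hence $O(C^{2d})$ cubes are split at each of $O(\log(C/\varepsilon))$ levels.

If the scan does not stop the algorithm, every $u\in W$ has a sample $q$ such that $C\|u-q\|$ and $\varepsilon/16$ are both less than $\|\tilde\Phi(q)\|/8$. Therefore
$$\|\Phi(u)\|\ge\tfrac34\|\tilde\Phi(q)\|>0. \tag{3}$$

**Computing degrees.** Let $\Omega$ be a bounded open polyhedral set whose boundary is covered by scanned polytopes. Define, with the minimum taken over all samples,
$$\hat\Phi_j(u)=\min_q\big(\tilde\Phi_j(q)+C\|u-q\|\big),\qquad j=1,\dots,d.$$
For every sample $q$ we have $-\varepsilon/16\le\hat\Phi_j(u)-\Phi_j(u)\le\varepsilon/16+2C\|u-q\|$. For $u\in\partial\Omega$ and the sample in (3), this gives $\|\hat\Phi(u)-\Phi(u)\|\le\frac38\|\tilde\Phi(q)\|$. Thus $\Phi$ and $\hat\Phi$ have the same Brouwer degree on $\Omega$, and $\|\hat\Phi\|>\varepsilon/8$ on $\partial\Omega$.

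The map $\hat\Phi$ is affine on each cell of an arrangement of polynomially many hyperplanes, among which we include those defining $\Omega$. As $d$ is fixed, the arrangement has polynomial size. The images of its lower-dimensional cells, and of the cells where $\hat\Phi$ is singular, lie in polynomially many hyperplanes. A grid search finds a point $y$ outside these hyperplanes with $\|y\|<\varepsilon/8$. The degree is the signed number of preimages of $y$ in $\Omega$, so it is computed in polynomial time.

**Choosing the walls.** For $u_0\in[-C,C]^d$ with its vector $v$, consider the open polytope
$$O=\{u \mid 2C|v^T(u-u_0)|+\|u-u_0\|<1/C\}.$$
It lies in the ball of radius $1/C$ about $u_0$ and contains the ball of radius $1/(4C^2)$. Two points on one facet satisfy $2C|v^T(u-u')|\le\|u-u'\|$, so every facet is thin by (2). Also by (2), the set $\bar O\cap\{a\le v^Tu\le b\}$ is thin whenever $b-a\le\varepsilon$.

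Cover $[-C,C]^d$, which contains all zeros of $\Phi$, by $O(C^{3d})$ such polytopes $O_j$, and scan all their facets. Suppose the algorithm has not stopped. Then the disjoint open sets $\Omega_j=O_j\setminus\bigcup_{l<j}\bar O_l$ contain all zeros. Their degrees sum to one, because $\Phi(u)-u$ is bounded. Select an $\Omega_j$ of nonzero degree, and let $v$ be the vector of $O_j$.

Now maintain an interval $(a,b)$ such that $\Omega_j\cap\{a<v^Tu<b\}$ has nonzero degree. Scan the section of $\bar O_j$ at the midpoint. By additivity, one of the two halves has nonzero degree, and we keep it. After $O(\log(1/\varepsilon))$ steps, $b-a\le\varepsilon$. The corresponding slab of $\bar O_j$ is thin and contains a zero. By (3), scanning it must stop the algorithm. $\square$

**Lemma 2** *Fix $d\ge2$. Let $X$ be a nonempty rational polytope, $B$ a rational skew-symmetric matrix, $E$ a rational linear map into $\mathbb R^d$, and $L\ge1$ an integer. Let $F$ be a $C^1$ vector field near $Y=E(X)$, with $F$ and $DF$ computable to any precision in polynomial time. Suppose that on $Y$:*

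- *$|z|$, $|F(z)|$ and the operator norm of $DF(z)$ are at most $L$, and $DF$ is $L$-Lipschitz;*
- *the second smallest eigenvalue of $\frac12(DF+DF^T)$ is at least $1/L$.*

*Then, in time polynomial in the input size, $L$ and $\log(1/\varepsilon)$, one can find $x\in X$ with*
$$(Bx+E^TF(Ex))^T(x-x')\le\varepsilon\qquad\text{for all }x'\in X. \tag{4}$$

*Proof* Put $s=1/(8L^3)$. For $u\in\mathbb R^d$, let $x(u)\in X$ solve
$$\big(Bx+s^{-1}E^T(Ex-u)\big)^T(x-x')\le0\qquad\text{for all }x'\in X.$$
This is a monotone affine variational inequality. Its optimality conditions form a convex quadratic program, which is solved exactly in polynomial time [16].

Let $z=Ex(u)$ and $z'=Ex(u')$, and write $\Delta$ for differences. Adding the two variational inequalities gives
$$(\Delta u-\Delta z)^T\Delta z\ge0. \tag{5}$$
So $J(u)=Ex(u)$ is well defined, and both $J$ and $u\mapsto u-J(u)$ are nonexpansive. Define
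$$\Phi(u)=u-J(u)+sF(J(u)).$$
This map is 2-Lipschitz and satisfies $|\Phi(u)-u|\le2L$. Since $s^{-1}(z-u)=F(z)-s^{-1}\Phi(u)$, the point $x(u)$ satisfies (4) once $|\Phi(u)|\le s\varepsilon/(2L)$.

It remains to verify (2). Let $S_0$ be the symmetrized Jacobian at $J(u_0)$. A unit eigenvector $v$ of its smallest eigenvalue satisfies $S_0+2Lvv^T\succeq L^{-1}\mathrm{Id}$. Searching a grid of polynomial size, we find a rational $v$ with $|v|\le1$ and $S_0+2Lvv^T\succeq\frac3{4L}\mathrm{Id}$. If $u,u'$ are within $1/(4L^2)$ of $u_0$, integration along $[z',z]\subset Y$ gives
$$\Delta F^T\Delta z\ge\frac{|\Delta z|^2}{2L}-2L(v^T\Delta z)^2 .$$

Put $e=|\Phi(u)|+|\Phi(u')|$. The identity $\Delta u-\Delta z=\Delta\Phi-s\Delta F$ and (5) give
$$s\,\Delta F^T\Delta z\le e|\Delta z|,\qquad|\Delta u-\Delta z|\le e+sL|\Delta z|.$$
Using $|v^T\Delta z|\le|\Delta z|$, we obtain
$$|\Delta z|\le4L^2|v^T\Delta z|+16L^4e\le4L^2|v^T\Delta u|+\tfrac12|\Delta z|+20L^4e.$$
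Hence $|\Delta u|\le2|\Delta z|+e\le81L^4(|v^T\Delta u|+e)$. After changing norms and rescaling $v$, Lemma 1 applies with $C=O(L^4)$. $\square$

**Theorem 1** *Fix a rational core with $\lambda^*>0$. An $\varepsilon$-Nash equilibrium of any game over this core can be computed deterministically in time polynomial in the size of the game and $\log(1/\varepsilon)$. The algorithm solves $O(\log^2(1/\varepsilon))$ convex quadratic programs.*

*Proof* Parametrize $Z$ by omitting the last coordinate of each $z_i$, and take gradients in these coordinates. The symmetrized Jacobian is congruent to $S(z)$, so its second smallest eigenvalue is positive. By compactness, Lemma 2 applies with a constant $L$, with $X$ the set of mixed profiles and $B=(B_{ij})$, $B_{ii}=0$. Each cost (1) is convex in the player's own strategy. Hence a solution of (4) is an $\varepsilon$-equilibrium. $\square$

### 3.2 Cores with negative second eigenvalue

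Fix a rational core with $\lambda^*<0$. In this subsection, constants depend only on the core.

By continuity there are a rational point $z^\circ$ in the relative interior of $Z$ and rational linear maps $U_i:\mathbb R^2\to T_i$ such that $S(z^\circ)$ is negative on $(U_1p,\dots,U_np)$ for all $p\ne0$. Let $H$ be the symmetric matrix with $2\times2$ blocks $H_{ij}=U_i^TS_{ij}(z^\circ)U_j$. Then
$$H_{ii}\succeq0,\qquad\sum_{i,j}H_{ij}\prec0. \tag{6}$$

In an *$H$-game*, player $i$ chooses $v_i$ in a rational polytope $V_i$ and has the cost
$$\tfrac12p_i^TH_{ii}p_i+\sum_{j\ne i}p_i^TH_{ij}p_j+f_i(v_i)+\sum_{j\ne i}b_{ij}(v_i,v_j).$$
Here $p_i\in\mathbb R^2$ is an affine function of $v_i$, bounded by a constant. The function $f_i$ is an affine function plus a sum of squares of affine functions. The transfers $b_{ij}(v_i,v_j)=-b_{ji}(v_j,v_i)$ are biaffine. All coefficients are computable to any precision in polynomial time.

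We use the following theorem of Mehta [19, Theorem 14]. It is PPAD-hard to find a fixed point of a map $f:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and the gates $+$, $\max$ and multiplication by a rational constant.

**Lemma 3** *Finding an $\varepsilon$-equilibrium of an $H$-game, with $\varepsilon$ in binary, is PPAD-hard.*

*Proof* Throughout, "poly" refers to the size of the circuit for $f$.

**The circuit.** It suffices to find $w\in[0,1]^2$ with $|f(w)-w|\le\varepsilon_0$ for a suitable $\varepsilon_0=2^{-\mathrm{poly}}$. Indeed, minimize $\|f(w')-w'\|_\infty$ over the polytope on which every max gate takes the same branch as at $w$. The value of this linear program has polynomial bit size and is at most $\varepsilon_0$, so it is zero.

Write the max gates as $g_k=\max(a_k,a_k')$, $k=1,\dots,m$, with $a_k,a_k'$ affine in $(w,g_1,\dots,g_{k-1})$. We may assume that the output is $o=(g_{m-1},g_m)$. Let $g(w)$ be the true gate values, and let $\Gamma=2^{\mathrm{poly}}$ bound them and all coefficients. Put $c_k=(8\Gamma)^{-k}$ and
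$$\mathcal G=\{(w,g) \mid w,o\in[0,1]^2,\ g_k\ge a_k,\ g_k\ge a_k',\ |g_k|\le\Gamma\text{ for all }k\}.$$
On $\mathcal G$, the errors $e_k=g_k-g_k(w)$ satisfy $e_k\ge-\Gamma\sum_{j<k}|e_j|$, and hence $e_k\ge|e_k|-2\Gamma\sum_{j<k}|e_j|$. Summing with the weights $c_k$ gives
$$c^T(g-g(w))\ge\tfrac12c_m\|g-g(w)\|_1. \tag{7}$$
Also $|c^Tg|\le1$ on $\mathcal G$.

**A normalization.** Let $Q=(H_{ij})_{i,j\ge2}$. We may assume $Q\succ0$. If $n=2$, add a small multiple of the identity to $H_{22}$. This preserves (6), and the added square can be placed in $f_2$.

If $n\ge3$, let $\tilde H$ be the matrix of the form $p^THp+M\sum_{j\ge2}|p_j-p_1|^2$. It satisfies (6), and its block $Q$ is positive definite for a large constant $M$. We simulate an $\tilde H$-game by an $H$-game as follows.

For each $j\ge2$, give a variable $\omega_j$ in a large square to a player other than $1$ and $j$. This player bears the cost $|\omega_j|^2/(2M)$, receives $\omega_j^Tp_j$ from player $j$, and pays $\omega_j^Tp_1$ to player 1. At an $\varepsilon$-equilibrium, $\omega_j=M(p_j-p_1)+O(\sqrt\varepsilon)$. By convexity, every deviation $p_j'$ satisfies
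$$\tfrac M2|p_j'-p_1|^2-\tfrac M2|p_j-p_1|^2\ge\omega_j^T(p_j'-p_j)-O(\sqrt\varepsilon).$$
The analogous inequality holds for player 1. Deleting the variables $\omega_j$ therefore leaves an $O(\sqrt\varepsilon)$-equilibrium of the $\tilde H$-game.

Now let $N=(H_{j1})_{j\ge2}$. Since $Q\succ0$ and $H$ has two negative eigenvalues, the $2\times2$ Schur complement $H_{11}-N^TQ^{-1}N$ is negative definite. Put $W=(N^TQ^{-1}N)^{-1/2}$. Then $WH_{11}W\preceq(1-\gamma)\mathrm{Id}$ for some $\gamma\in(0,1)$. Fix $\beta\in(0,1)$ with
$$(1-\gamma)\Big(\frac1{1-\beta}+\frac\beta2\Big)<1. \tag{8}$$

**The game.** Let $\nu,\delta\in(0,1)$ be parameters. Player 1 chooses $t\in[0,1]^2$ and $(w,g)\in\mathcal G$. Set
$$r=(1-\delta)t+\delta o,\qquad s=(1-\beta)t+\beta w,\qquad p_1=W\frac{r+s}2,$$
$$f_1=\tfrac12\Big((1-\beta)|t|^2+\beta|w|^2+\frac{|\delta o|^2}\beta\Big)-\tfrac12p_1^TH_{11}p_1+\nu c^Tg.$$
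By the Cauchy–Schwarz inequality, $|(r+s)/2|^2$ is at most $\frac1{1-\beta}+\frac\beta2$ times the expression in parentheses. By (8), the quadratic part of $f_1$ is positive definite in $(t,w,\delta o)$, so it is a sum of squares.

Each player $j\ge2$ chooses $p_j$ in a square, has $f_j=0$, and pays $p_j^TH_{j1}W(r-s)/2$ to player 1. The squares have constant size, and their product contains $P^*=-Q^{-1}NWr$ for every $r\in[0,1]^2$.

Consider an $\varepsilon$-equilibrium, and let $P=(p_j)_{j\ge2}$. The gradients of the costs of players $2,\dots,n$ form the vector $QP+NWr=Q(P-P^*)$. Let each of these players test a move of a fraction $\sqrt\varepsilon$ of the way to his component of $P^*$. Summing the resulting inequalities gives $(P-P^*)^TQ(P-P^*)=O(\sqrt\varepsilon)$. Consequently
$$y:=-WN^TP=r+O(\varepsilon^{1/4}).$$

The terms of player 1's cost that involve $P$ add up to $-s^Ty$. Up to a term that he does not control, his cost is therefore
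$$\frac{1-\beta}2|t-y|^2+\frac\beta2|w-y|^2+\frac{\delta^2|o|^2}{2\beta}+\nu c^Tg.$$
We test three deviations.

1. Replacing $t$ by $r$ gives $|t-r|=O(\varepsilon^{1/4})$. Since $t-r=\delta(t-o)$, we get $|t-o|=O(\varepsilon^{1/4}/\delta)$.
2. Replacing $(w,g)$ by $(r,g(r))$ gives $|w-r|^2=O(\sqrt\varepsilon+\delta^2+\nu)$.
3. Replacing $g$ by $g(w)$ gives $|o-f(w)|=O((\varepsilon+\delta^2)/(\nu c_m))$, by (7).

Choose $\nu$, then $\delta$, then $\varepsilon$ sufficiently small, each of the form $2^{-\mathrm{poly}}$. The three bounds yield $|f(w)-w|\le\varepsilon_0$. $\square$

To pass to a finite game, we remove the squares by Yarotsky's sawtooth expansion [27], in the spirit of [3].

**Lemma 4** *Let $t\in[0,1]$ and $e_0=t$. Subject to $0\le e_k\le2\min(e_{k-1},1-e_{k-1})$ for $k=1,\dots,\ell$, the minimum of $t-\sum_{k=1}^\ell4^{-k}e_k$ lies in $[t^2,t^2+4^{-\ell}]$.*

*Proof* Let $\psi(t)=t-t^2$. For $e=2\min(t,1-t)$ we have $4\psi(t)=e+\psi(e)$. The function $e+\psi(e)$ increases on $[0,1]$. By induction, $\psi(t)\ge\sum_k4^{-k}e_k+4^{-\ell}\psi(e_\ell)$, with equality when every upper bound is attained. $\square$

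**Lemma 5** *Finding an $\varepsilon$-equilibrium of an $H$-game reduces in polynomial time to the equilibrium problem of the core.*

*Proof* **Removing the squares.** Round the affine functions in $f_i$ and $p_i$ to rational ones with high precision. After rescaling, replace each square by the linear expression of Lemma 4, whose variables are chosen by the same player. The new $f_i$ is affine. It is at least the old one, and exceeds it by at most $\varepsilon$ when the new variables are optimal. So it suffices to treat affine $f_i$. We also normalize so that $V_i\subset[0,1]^{m_i}$.

**Introducing the core.** Let $\theta$ be a small constant multiple of $\varepsilon$, and put $z_i=z_i^\circ+\theta U_ip_i$. Let $J_{ij}=U_i^T\nabla^2_{z_iz_j}h_i(z^\circ)U_j$. Up to terms independent of $v_i$, Taylor's formula gives
$$h_i(z)=\theta\nabla_{z_i}h_i(z^\circ)^TU_ip_i+\theta^2\Big(\tfrac12p_i^TH_{ii}p_i+\sum_{j\ne i}p_i^TJ_{ij}p_j\Big)+O(\theta^3).$$
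The differences $J_{ij}-H_{ij}=\frac12(J_{ij}-J_{ji}^T)$ define zero-sum transfers. An affine function of $v_i$ can be paid by $i$ to another player without affecting the incentives of the recipient. Hence there are rational biaffine zero-sum transfers $b'_{ij}$ such that $h_i(z)+\sum_jb'_{ij}$ equals $\theta^2$ times the cost in the $H$-game, up to $O(\theta^3)$ and terms independent of $v_i$.

Give player $i$ one action of each type, and $2m_i$ further actions of an arbitrary type. Encode $v_i$ by the mixed strategy
$$x_i=\Big((1-\theta^3)z_i,\ \theta^3\frac{v_i}{m_i},\ \theta^3\frac{\mathbf 1-v_i}{m_i}\Big).$$
These strategies form a polytope $X_i$, given within the simplex by an explicit rational system $C_ix_i\le0$. Both $v_i$ and the constant 1 are linear in $x_i$. Thus $b'_{ij}=x_i^TB_{ij}x_j$ with $B_{ij}=-B_{ji}^T$. Moreover, $h_i(Ex)=h_i(z)+O(\theta^3)$. An $O(\theta^3)$-equilibrium of the game restricted to $\prod_iX_i$ therefore gives an $\varepsilon$-equilibrium of the $H$-game.

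**Removing the restrictions.** Read player indices modulo $n$. For each row $k$ of $C_i$, give player $i+1$ an *inspection action* $k$ of arbitrary type. Let $x_i$ now be the part of $\tau_i$ on the old actions, and let $\iota_i$ be its total mass on inspections. For a large number $\Lambda$, player $i$ pays player $i+1$ the bilinear amount
$$\Pi_i=\sum_k\tau_{i+1}(k)\big(\Lambda^2(C_ix_i)_k-\Lambda\big).$$
The total cost of $i$ is $\phi_i+\Pi_i-\Pi_{i-1}$, where $\phi_i(\tau)=\sum_jx_i^TB_{ij}x_j+h_i(E\tau)$. Let $b=2^{\mathrm{poly}}\ge1$ bound every $|\phi_i|$ and its Lipschitz constant for $\|\cdot\|_1$.

Let $\tau$ be a $\theta^3$-equilibrium. By deviating into $X_i$, player $i$ gets a cost of at most $b-\Lambda\iota_{i+1}$. The total costs sum to at least $-nb$. Hence $\sum_i\iota_i\le3nb/\Lambda$, and every total cost is at least $-3nb$.

By deviating to inspection $k$, player $i+1$ gets a cost of at most $b+\Lambda-\Lambda^2(C_ix_i)_k$. Hence $(C_ix_i)_k\le O(b/\Lambda)$. By Hoffman's error bound [13], linear programming finds $\bar\tau\in\prod_iX_i$ with $\|\tau-\bar\tau\|_1\le2^{\mathrm{poly}}/\Lambda$, where the numerator does not depend on $\Lambda$. Choose $\Lambda$ so that this distance is at most $\theta^3/b$.

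The deviation to $\bar\tau_i$ now shows that $\Pi_i-\Pi_{i-1}\le2\theta^3$. These $n$ differences sum to zero, so each is at least $-2n\theta^3$. For every $x_i'\in X_i$, it follows that $\phi_i(\tau)\le\phi_i(x_i',\tau_{-i})+O(\theta^3)$. Thus $\bar\tau$ is an $O(\theta^3)$-equilibrium of the restricted game. $\square$

**Remark 1** The proof uses only two properties of the term $h_i(E\tau)$ on the enlarged action sets. It equals $h_i$ when the added actions are unused. It is also bounded, and Lipschitz for $\|\cdot\|_1$, with constants independent of the number of actions.

**Theorem 2** *For every fixed rational core with $\lambda^*<0$, the equilibrium problem, with $\varepsilon$ in binary, is PPAD-complete.*

*Proof* Hardness follows from Lemmas 3 and 5. For membership, consider the map $\tau\mapsto\mathrm{Proj}(\tau-B\tau-E^TF(E\tau))$ on the set of mixed profiles. It is $2^{\mathrm{poly}}$-Lipschitz and computable to any precision in polynomial time. By convexity, an $\varepsilon2^{-\mathrm{poly}}$-approximate fixed point is an $\varepsilon$-equilibrium. Finding one is in PPAD by the standard reduction to Sperner's lemma [10], which needs only approximate values of the map. $\square$

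**Proposition 1** *For fixed type sets, the parameters $(\mu_i,\Sigma_i,\alpha_i)_{i\in I}$ with $\lambda^*=0$ form a Lebesgue null set.*

*Proof* This set is semialgebraic, so it suffices to show that its interior is empty. As a function of $z_i$, the expression $|\Sigma_i^{1/2}\eta^z|$ is a Euclidean norm. The kernel of its Hessian is spanned by $z_i\notin T_i$. Hence every diagonal block $S_{ii}(z)$ is positive definite.

Suppose $\lambda_2(\bar z)=0$. Then $S(\bar z)$ is negative semidefinite on some plane, so its off-diagonal part is negative definite there. For $t>0$, add $t\sum_{j\ne i}z_i^TS_{ij}(\bar z)z_j$ to each $h_i$. On $Z$ this is a change of order $t$ in $\mu_i$. It adds $t$ times the off-diagonal part to $S(\bar z)$, and so makes $\lambda^*$ negative. $\square$

### 3.3 Zero-sum games with uncorrelated payoffs

We now let every entry carry its own shock. Fix a positive rational $k\times l$ table $V$ and rational confidence levels $\alpha_1,\alpha_2\in(0,1)$. Player 2 pays player 1 according to a random matrix with a given rational mean matrix $A$ of arbitrary size. Each row has a type $s\le k$ and each column a type $t\le l$. The entries are uncorrelated, and an entry of types $(s,t)$ has variance $V_{st}$. Nothing else is known about the law.

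For mixed strategies $x,y$, let $a_s(x)$ be the Euclidean norm of the part of $x$ of type $s$, and define $b_t(y)$ likewise. As in (1), the two costs are $-x^TAy+\kappa_1\sigma$ and $x^TAy+\kappa_2\sigma$, where
$$\sigma=\varphi(a(x),b(y)),\qquad\varphi(a,b)=\Big(\sum_{s,t}V_{st}a_s^2b_t^2\Big)^{1/2}.$$
Define
$$\chi(V)=\max_{s,s',t,t'}\frac{V_{st}V_{s't'}}{V_{st'}V_{s't}},\qquad\chi^*=\left(\frac{\kappa_1+\kappa_2+\sqrt{\kappa_1\kappa_2}}{\kappa_1+\kappa_2-\sqrt{\kappa_1\kappa_2}}\right)^2 .$$
Let $S_\varphi$ be the symmetrized Jacobian of $(\kappa_1\nabla_a\varphi,\kappa_2\nabla_b\varphi)$ on $\mathbb R^{k+l}$.

**Lemma 6** *If $\chi(V)<\chi^*$, the second smallest eigenvalue of $S_\varphi$ is positive whenever $a,b\ge0$ are both nonzero. If $\chi(V)>\chi^*$, then for some $2\times2$ subtable, $S_\varphi$ has two negative eigenvalues at a positive point with $a_1+a_2=b_1+b_2=1/2$.*

*Proof* Let $a,b>0$, and take moments under the law $P_{st}=V_{st}a_s^2b_t^2/\varphi^2$. Differentiation shows that the value of $S_\varphi$ on the direction $((a_sf_s)_s,(b_tg_t)_t)$ is
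$$\varphi\cdot\Big[\kappa_1\operatorname{Var}f+\kappa_2\operatorname{Var}g+(\kappa_1+\kappa_2)\big(2\operatorname{Cov}(f,g)+\mathbb Ef\,\mathbb Eg\big)\Big]. \tag{9}$$
Put $\rho=(\sqrt{\chi(V)}-1)/(\sqrt{\chi(V)}+1)$. Then $\chi(V)-\chi^*$ has the sign of $(\kappa_1+\kappa_2)\rho-\sqrt{\kappa_1\kappa_2}$.

The matrix $P$ has the same cross-ratios as $V$. Hopf's inequality [14] states that each of its two conditional expectation operators multiplies the oscillation of a function by at most $\rho$. Applying this to a pair of nonconstant singular vectors gives $|\operatorname{Cov}(f,g)|\le\rho\sqrt{\operatorname{Var}f\operatorname{Var}g}$ for all $f,g$.

If $\chi(V)<\chi^*$, it follows that (9) is positive definite on the hyperplane $\mathbb Ef=\mathbb Eg$. Since $\varphi$ is even in each coordinate, a vanishing coordinate of $a$ or $b$ contributes only a positive diagonal entry to $S_\varphi$. This proves the first claim.

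If $\chi(V)>\chi^*$, take a subtable attaining $\chi(V)$. Choose the ratios $a_1/a_2$ and $b_1/b_2$ so that $P_{11}=P_{22}$ and $P_{12}=P_{21}$. Then $P_{11}/P_{12}=\sqrt{\chi(V)}$. For
$$f=\frac{c_1}{\sqrt{\kappa_1}}(1,-1)+c_2(1,1),\qquad g=-\frac{c_1}{\sqrt{\kappa_2}}(1,-1)-c_2(1,1),$$
the bracket in (9) equals
$$2\Big(1-\frac{(\kappa_1+\kappa_2)\rho}{\sqrt{\kappa_1\kappa_2}}\Big)c_1^2-(\kappa_1+\kappa_2)c_2^2,$$
which is negative definite. $\square$

**Theorem 3** *Fix a positive rational table $V$ and rational $\alpha_1,\alpha_2\in(0,1)$, and consider the zero-sum games above.*

1. *If $\chi(V)<\chi^*$, an $\varepsilon$-Nash equilibrium can be computed in time polynomial in the size of $A$ and $\log(1/\varepsilon)$.*
2. *If $\chi(V)>\chi^*$, the problem is PPAD-complete for $\varepsilon$ in binary.*

*When $\alpha_1=\alpha_2$, the threshold is $\chi^*=9$.*

*Proof* Suppose $\chi(V)<\chi^*$, and let $m$ bound the numbers of rows and columns. Let player 1 choose $a\in[0,2]^k$ together with $x$. For each row $j$ of type $s$, require $x_j\le a_s$, and approximate $x_j^2/a_s$ from above by the system of Lemma 4 multiplied through by $a_s$. Require these approximations to sum to at most $a_s$ over the rows of type $s$.

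These constraints are linear, and they imply $a\ge a(x)$. For any $\delta\in(0,1)$, they allow $a=(1+\delta)a(x)$ with a suitable $\ell=O(\log(m/\delta))$. Treat player 2 in the same way, and replace $\sigma$ by $\varphi(a,b)$ in both costs.

On these polytopes, $|a|$ and $|b|$ lie between $m^{-1/2}$ and a constant. The function $\varphi$ is homogeneous of degree one in each argument. Lemma 6 and compactness of the unit spheres therefore give the hypotheses of Lemma 2, with $d=k+l$ and $L$ polynomial in $m$. We obtain a $\delta$-equilibrium of the enlarged game.

The deviation to $(1+\delta)a(x)$ gives $\varphi(a,b)-\varphi(a(x),b)=O(\delta)$. On the other hand,
$$\varphi(a,b)^2-\varphi(a(x),b)^2\ge\frac{\min_{s,t}V_{st}}m\,|a-a(x)|^2 .$$
Thus $|a-a(x)|=O(\sqrt{m\delta})$, and the same bound holds for $b$. So $(x,y)$ is an $O(\sqrt{m\delta})$-equilibrium of the original game. Taking $\delta$ of order $\varepsilon^2/m$ proves part 1.

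Now suppose $\chi(V)>\chi^*$. Give each player one action for each of his two types in the subtable of Lemma 6, and $M$ more actions of the first of these types. Let the first two actions have probabilities $a$ for player 1 and $b$ for player 2. Spread the remaining probability equally over the other $M$ actions.

Then $\sigma^2-\varphi(a,b)^2$ is a polynomial of degree at most four with coefficients $O(1/M)$. For a large constant $M$, the two negative eigenvalues of Lemma 6 persist. This $(M+2)\times(M+2)$ game with zero mean is therefore a core with $\lambda^*<0$.

Apply Lemmas 3 and 5 to this core, now giving all added actions uncorrelated entries of the first type. By Remark 1 the reduction remains valid, and it produces games of the required form. Membership in PPAD follows as in Theorem 2. $\square$

The spread of the variances does not determine the complexity. At equal confidence levels, a table with $V_{st}=8$ for $s\le t$ and $V_{st}=1$ otherwise has $\chi(V)\le8$ and is tractable. The table with rows $(4,1)$ and $(1,4)$ has $\chi(V)=16$ and is PPAD-complete.

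## 4 Conclusions

For a fixed core, the sign of the second eigenvalue $\lambda^*$ separates polynomial time from PPAD-completeness. One direction of non-monotonicity can be handled, even when it varies with the strategy profile. Two such directions at a single profile suffice to encode every problem in PPAD. For uncorrelated zero-sum payoffs with a fixed table of variances, the criterion becomes a bound on cross-ratios.

The critical cases $\lambda^*=0$ and $\chi(V)=\chi^*$ are not decided here, and neither are the nonsmooth payoffs arising from polytopic uncertainty. The exponent of our running time grows with the number of types. We do not know whether this can be avoided.

## References

1. Adsul, B., Garg, J., Mehta, R., Sohoni, M., von Stengel, B.: Fast algorithms for rank-1 bimatrix games. Oper. Res. 69 (2021)
2. Anagnostides, I., Daskalakis, C., Farina, G., Golowich, N., Sandholm, T., Zhang, B.H.: Normal-form correlation in Markov games. arXiv:2610.03621 (2026)
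3. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. 26 (2001)
4. Blau, R.A.: Random-payoff two-person zero-sum games. Oper. Res. 22 (1974)
5. Cai, Y., Candogan, O., Daskalakis, C., Papadimitriou, C.: Zero-sum polymatrix games: a generalization of minmax. Math. Oper. Res. 41 (2016)
6. Charnes, A., Kirby, M.J.L., Raike, W.M.: Zero-zero chance-constrained games. Theory Probab. Appl. 13 (1968)
7. Chen, X., Deng, X.: Matching algorithmic bounds for finding a Brouwer fixed point. J. ACM 55 (2008)
8. Chen, X., Deng, X., Teng, S.-H.: Settling the complexity of computing two-player Nash equilibria. J. ACM 56 (2009)
9. El Ghaoui, L., Oks, M., Oustry, F.: Worst-case value-at-risk and robust portfolio optimization: a conic programming approach. Oper. Res. 51 (2003)
10. Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. 39 (2010)
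11. Gangwani, B., Sinha, A.: Data-driven games with coherent risk measures. arXiv:2605.19302 (2026)
12. Garg, J., Jiang, A.X., Mehta, R.: Bilinear games: polynomial time algorithms for rank based subclasses. arXiv:1109.6182 (2011)
13. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952)
14. Hopf, E.: An inequality for positive linear integral operators. J. Math. Mech. 12 (1963)
15. Kearfott, R.B.: An efficient degree-computation method for a generalized method of bisection. Numer. Math. 32 (1979)
16. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20 (1980)
17. Lüthi, H.-J.: On the solution of variational inequalities by the ellipsoid method. Math. Oper. Res. 10 (1985)
18. McMahan, J., Artiglio, G., Xie, Q.: Roping in uncertainty: robustness and regularization in Markov games. ICML (2024)
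19. Mehta, R.: Constant rank bimatrix games are PPAD-hard. STOC (2014); arXiv:1402.3350
20. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29 (1962)
21. Nash, J.F.: Equilibrium points in n-person games. Proc. Natl. Acad. Sci. USA 36 (1950)
22. von Neumann, J.: Zur Theorie der Gesellschaftsspiele. Math. Ann. 100 (1928)
23. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave n-person games. Econometrica 33 (1965)
24. Singh, V.V., Jouini, O., Lisser, A.: Existence of Nash equilibrium for distributionally robust chance-constrained games. Preprint
25. Singh, V.V., Jouini, O., Lisser, A.: Distributionally robust chance-constrained games: existence and characterization of Nash equilibrium. Optim. Lett. 11 (2017)
26. Smith, R.A.: Existence of periodic orbits of autonomous ordinary differential equations. Proc. Roy. Soc. Edinburgh Sect. A 85 (1980)
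27. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. 94 (2017)
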